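# On the Limits of Mixed ℓ1–ℓ2 State Estimation with Bad Data and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wang and Tang bounded the error of a mixed $\ell_1$–$\ell_2$ state estimator by the noise norm times a factor of order $1/\alpha$, where $\alpha$ is the almost Euclidean constant of the measurement matrix. We determine how far this factor can be reduced in the worst case over matrices. We consider $n$ linear measurements of $m$ states, with Gaussian noise, $m/n$ bounded away from $0$ and $1$, and $\alpha$ below a small constant. For their constrained program and for plain $\ell_1$ minimization, a single bad datum attains the factor $1/\alpha$. Their weighted program does better. With weight $\lambda=\sqrt{n-m}/t$ and $1\le k\le c\alpha^2\min(n,\lambda^2)$ bad data, its factor is at most of order $1+\mathrm e^{-t^2}/\alpha+t\sqrt{k/n}/\alpha^2$. One matrix attains this order for all these weights, up to a factor $(1+t)^3$ in the middle term. This gives the exact order of the error under the best weight. For $k\le\alpha^4n/\log(1/\alpha)$, it also gives a sharp threshold $\lambda^2\sim(n-m)/\log(1/\alpha)$ for reaching the order of accuracy of least squares.

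## I. Introduction

We study how accurately convex programming can estimate a state from measurements that contain both noise and bad data. The state $x\in\mathbb R^m$ is observed through
$$y=Hx+v+e,\tag{1.1}$$
where $H$ is an $n\times m$ matrix of rank $m$ and $v$ has i.i.d. $N(0,\sigma^2)$ entries. The bad data vector $e$ has at most $k$ nonzero entries, which are arbitrary and may depend on $v$. We write $\|\cdot\|$ for the Euclidean norm.

Building on Candès and Randall [3], Xu, Wang and Tang [1], [2] considered the constrained program
$$\min_{x',z}\ \|y-Hx'-z\|_1\quad\text{subject to }\|z\|\le\epsilon\tag{1.2}$$
and the weighted program
$$\min_{x',z}\ \|y-Hx'-z\|_1+\lambda\|z\|.\tag{1.3}$$
For $\lambda>\sqrt n$, the latter is the plain $\ell_1$ estimator of [4].

Call $H$ *$\alpha$-almost Euclidean* if $\alpha\sqrt n\|w\|\le\|w\|_1$ for all $w$ in its range. Call it *$(C,k)$-balanced* if $C\|w_K\|_1\le\|w_{\overline K}\|_1$ for all such $w$ and all $|K|\le k$. If both properties hold, $C>1$ and $\epsilon\ge\|v\|$, then [1] shows that (1.2) satisfies
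$$\|H(\hat x-x)\|\le\frac{2(C+1)}{\alpha(C-1)}\,\epsilon.\tag{1.4}$$
Dividing by the smallest singular value of $H$ bounds $\|\hat x-x\|$. When $k\le\alpha^2n/9$, the first property implies the second with $C=2$.

For Gaussian $H$ with $m/n$ fixed, $\alpha$ is a constant. For structured matrices it can be polynomially small in $n$, and then (1.4) is far above the error $\sigma\sqrt m$ of least squares on clean data. The simulations in [1] suggest that a well chosen $\lambda$ helps. We show how much it can help.

Put $t=\sqrt{n-m}/\lambda$. Roughly, (1.3) treats a residual as bad when it exceeds $t$ standard deviations. Under the assumptions in the abstract, we prove that the error of (1.3) is at most of order
$$\sigma\Big(\sqrt n+\frac{\sqrt n}{\alpha}\,\mathrm e^{-t^2}+\frac{t\sqrt k}{\alpha^2}\Big),\tag{1.5}$$
and that this is attained up to a factor $(1+t)^3$ in the middle term. We also show that Gaussian noise attains (1.4), up to a constant, in its dependence on both $\alpha$ and $C$.

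The main contribution is the exponent in the middle term. Noise alone can push about $n\mathrm e^{-t^2/2}$ residuals past the threshold, so one might expect this number to appear. It does not, because bad data can exploit such false alarms only in pairs, and the relevant pairs number about $n\mathrm e^{-t^2}$.

Eliminating $x'$ turns (1.3) into a square-root Lasso [5] for $e$. The last term of (1.5) is the usual Lasso bias, which restricted eigenvalue arguments [5], [6] give for $t\gtrsim\sqrt{\log n}$. Sun and Zhang [7] and Bellec, Lecué and Tsybakov [8] allow thresholds of order $\sqrt{\log(n/k)}$. They pay for the noise above the threshold in Euclidean norm, an accounting that produces $\mathrm e^{-t^2/4}$ in place of $\mathrm e^{-t^2}$. Bellec [9] proves lower bounds on the Lasso prediction error from bias and from small thresholds, and our example for the last term is of the first kind.

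Petersen and Jung [10] treat worst-case noise, and Dalalyan and Thompson [11] treat Gaussian matrices. D'Orsi, Novikov and Steurer [12] use a property close to the almost Euclidean one for symmetric, oblivious outliers. To our knowledge, neither bound on the middle term has appeared in the literature.

Section II proves the upper bound from two properties of the noise, which are established in Section III. Section IV constructs the worst matrices, and Section V evaluates the best weight.

## II. Bad Data Detection with the Weighted Program

Throughout, fix $\delta,\eta\in(0,1/2)$ and assume $\delta\le m/n\le1-\delta$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\delta$ and $\eta$. In the proofs we scale to $\sigma=1$.

Let $E$ be the range of $H$, and let $P$ be the orthogonal projection onto $E^\perp$. Put
$$r=n-m,\qquad t=\frac{\sqrt r}{\lambda},\qquad \beta=\frac{\sqrt k}{\alpha\sqrt n},\qquad N(u)=\|u\|_1+2\sqrt n\,\|Pu\|.$$
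We always take $k\ge1$, so $\beta\ge n^{-1/2}$. In particular, $n$ is large when $\beta$ is small. If $H$ is $\alpha$-almost Euclidean, applying this property to $u-Pu$ gives
$$\|u\|\le\frac{N(u)}{\alpha\sqrt n},\qquad \|u_K\|_1\le\beta N(u)\qquad(u\in\mathbb R^n,\ |K|\le k).\tag{2.1}$$

Let $K$ be the support of $e$, and let $(\hat x,\hat z)$ minimize (1.3). Write
$$w=H(\hat x-x),\qquad \hat e=y-H\hat x-\hat z,\qquad d=\hat e-e,\qquad\tau=\|\hat z\|/\lambda.$$
The optimality conditions provide $f\in E^\perp$ with
$$\|f\|_\infty\le1,\qquad f_j\hat e_j=|\hat e_j|,\qquad \hat z=\tau f,\qquad \|f\|\le\lambda,\tag{2.2}$$
where $\|f\|=\lambda$ if $\tau>0$. Hence $Pd=Pv-\hat z$ and $w=(I-P)(v-d)$. We begin with a crude estimate in the manner of [1].

**Lemma 2.1.** *Let $H$ be $\alpha$-almost Euclidean, $\beta\le1/4$, and $\theta:=4\beta\sqrt n/\lambda\le1/2$. Then*
$$\|d\|_1\le4\sqrt n\|Pv\|,\qquad\|\hat z\|\le(1+4\theta)\|Pv\|,\qquad N(d)\le12\sqrt n\|Pv\|.$$

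**Proof.** Take $H(x'-x)=(I-P)v$, with $z=Pv$ or $z=0$. This shows that the optimal value is at most $\|e\|_1+\min(\lambda,\sqrt n)\|Pv\|$. Also $\|\hat e\|_1\ge\|e\|_1+\|d\|_1-2\|d_K\|_1$. Using (2.1) and $\|Pd\|\le\|Pv\|+\|\hat z\|$, we get
$$(1-2\beta)\|d\|_1+(1-\theta)\lambda\|\hat z\|\le\big(4\beta\sqrt n+\min(\lambda,\sqrt n)\big)\|Pv\|.$$
The three bounds follow. ∎

To do better, we compare with a decomposition of the noise alone. Let $B=\{f\in E^\perp:\|f\|_\infty\le1\}$. For $s>0$, let $z^s$ be the point of $sB$ nearest to $v$. The normal cone of $sB$ at $z^s$ is the sum of $E$ and a normal cone of the cube, so
$$v=w^s+z^s+o^s,\qquad w^s\in E,\qquad z^s_jo^s_j=s|o^s_j|\ \text{ for all }j.\tag{2.3}$$
If there are several such decompositions, take the one with $\|o^s\|$ smallest. The vector $o^s$ records the false alarms at threshold $s$. Let
$$S=\{j:|z^s_j|\ge s-1/s\}.$$
Section III shows that the following two properties hold for every subspace $E$.

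*Property 1.* For all $s>0$,
$$\mathbb E\|o^s\|^2\le\frac{4n}{s^2},\qquad \mathbb E\|o^s\|_1\le\frac{2n}{s}\mathrm e^{-s^2/4},\qquad \mathbb E\sum_j(|o^s_j|-s)_+\le\frac{2n}{s}\mathrm e^{-s^2},$$
$$r-\frac{10n}{s^2}\le\mathbb E\|z^s\|^2\le r,\qquad \operatorname{Var}\|z^s\|\le1.$$

*Property 2.* If $s$ exceeds a constant, then with probability at least $1-\eta/2$ the following holds. For every $u$ with
$$\sqrt n\|Pu\|\le s\|u\|_1\qquad\text{and}\qquad\|u_{\overline S}\|_1\le s^{-6}\|u\|_1,$$
there is a set $U$ with $|U|\lesssim1+n\mathrm e^{-s^2}/s$ and $\|u_{\overline U}\|_1\le\|u\|_1/8$.

**Theorem 2.2.** *There is a constant $c>0$ such that the following holds. Let $H$ be $\alpha$-almost Euclidean, $k\ge1$ and $(1+t)\beta\le c$. With probability at least $1-\eta$, for all $x$ and all $k$-sparse $e$, every minimizer of (1.3) satisfies*
$$\|H(\hat x-x)\|\lesssim\sigma\sqrt n\Big(1+\frac{\mathrm e^{-t^2}+t\beta}{\alpha}\Big).$$

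**Proof.** We choose, in this order, a large $s_1$, a large $t_0$, a small $c$ and a large $A$. Lemma 2.1 applies because $\theta\le4t\beta/\sqrt\delta$. Together with (2.1), it gives $\|w\|\le13\|v\|/\alpha$. This proves the theorem for $t\le t_0$, so let $t>t_0$.

By Property 1 and continuity, some $s\in[t/2,t]$ satisfies $\mathbb E\|z^s\|^2=\lambda^2s^2$. For this $s$ we have $s^2\ge t^2-40/\delta$. The quantity $\omega=\big|\|z^s\|-\lambda s\big|$ satisfies $\mathbb E\omega^2\le2\operatorname{Var}\|z^s\|\le2$. By Property 1 and the inequalities of Markov and Chebyshev, with probability at least $1-\eta/2$,
$$\|v\|\le2\sqrt n,\qquad \big|\|Pv\|-\sqrt r\big|\le\frac{\sqrt r}{10},\qquad \|o^s\|,\|o^{s_1}\|\le\frac{\sqrt r}{20},$$
$$\omega\le s^{1/4},\qquad\|o^s\|_1\le n\mathrm e^{-s^2/4},\qquad\sum_j(|o_j^s|-s)_+\le n\mathrm e^{-s^2}.$$
We work on the intersection of this event with the event of Property 2.

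Put $u=d-o^s$, $M=\|u\|_1$ and $X=N(u)$. Lemma 2.1 gives $X\le25n$, and (2.1) gives $\|w\|\le3\sqrt n+X/(\alpha\sqrt n)$. It therefore suffices to derive a contradiction from
$$X\ge An(\mathrm e^{-t^2}+t\beta).\tag{2.4}$$

*Step 1: the dual vector moves little.* Let $f^0=z^s/s$, so that $Pu=sf^0-\tau f$. For $j\notin K$, (2.2) and (2.3) give
$$(f_j-f_j^0)u_j=(|\hat e_j|-f^0_j\hat e_j)+(|o^s_j|-f_jo^s_j)\ge0.$$
If also $j\notin S$, then $o^s_j=0$ and this expression is at least $s^{-2}|u_j|$. Summing over $j$ gives
$$\langle f-f^0,u\rangle\ge s^{-2}\|u_{\overline S}\|_1-3\|u_K\|_1.$$
Since $f-f^0\in E^\perp$, we also have
$$-\langle f-f^0,u\rangle=\frac{\tau+s}2\|f-f^0\|^2+\frac{\tau-s}2\big(\|f\|^2-\|f^0\|^2\big).$$

Replacing $\|f\|$ by $\lambda$ does not increase the last term, since they can differ only when $\tau=0$. Moreover, $\big|\lambda-\|f^0\|\big|=\omega/s\le1\le\lambda$ and $\lambda|\tau-s|\le\|Pu\|+\omega$. So the last term is at least
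$$-\frac{2\omega}s\Big(\frac X{2\sqrt n}+\omega\Big)\ge-\beta X.$$
Here we used $\beta\ge n^{-1/2}$, and $\beta X\ge1$, which follows from (2.4). With (2.1) we obtain
$$\frac s2\|f-f^0\|^2+s^{-2}\|u_{\overline S}\|_1\le4\beta X.\tag{2.5}$$

*Step 2: $X$ is comparable to $M$.* Let $g=s(f-f^0)$. By (2.5), $\|g\|^2\le8t\beta X$. Hence $\|g\|\le\sqrt r/20$ for small $c$, and $\sqrt n\|g\|\le X\sqrt{8/A}$ by (2.4).

Both $z^s$ and $z^{s_1}$ lie within $\sqrt r/20$ of $Pv$, so
$$\langle z^{s_1},f\rangle=\frac{\langle z^{s_1},z^s+g\rangle}s\ge\frac r{2s}\ge\frac{\lambda\sqrt r}2.$$
Take the inner product of $Pu=-g-(\tau-s)f$ with $z^{s_1}$. Since $|\langle z^{s_1},Pu\rangle|=|\langle z^{s_1},u\rangle|\le s_1M$, we get
$$\lambda|\tau-s|\le\frac2{\sqrt r}\big(s_1M+2\sqrt n\|g\|\big).$$
Now $\|Pu\|\le\|g\|+\lambda|\tau-s|$, and therefore
$$X\le\big(1+4s_1/\sqrt\delta\big)M+\big(2+8/\sqrt\delta\big)\sqrt n\|g\|.$$
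For large $A$ the last term is at most $X/2$. Thus $X\le A_1M$, where $A_1=2+8s_1/\sqrt\delta$.

*Step 3: $u$ must draw on the false alarms.* For $j\notin K$,
$$f_ju_j\ge|o^s_j+u_j|-|o^s_j|\ge|u_j|-2\min(|u_j|,|o^s_j|).$$
Also $\langle f,u\rangle\le\lambda\|Pu\|\le X/(2t)$. Consequently,
$$M\le\frac X{2t}+2\beta X+2\sum_j\min(|u_j|,|o^s_j|).$$
By Step 2, the first two terms total at most $M/2$. Hence
$$M\le4\sum_j\min(|u_j|,|o^s_j|).\tag{2.6}$$

*Step 4: few false alarms are available.* By (2.4) and (2.6), $t\beta n\le X\le4A_1n\mathrm e^{-s^2/4}$. Inserting this bound on $\beta$ into (2.5) gives
$$\|u_{\overline S}\|_1\le16A_1^2\,s\,\mathrm e^{-s^2/4}M\le s^{-6}M.$$
Also $\sqrt n\|Pu\|\le A_1M\le sM$. So Property 2 provides a set $U$, and (2.6) gives $M\le M/2+4\|o^s_U\|_1$. It follows that
$$X\le8A_1\big(s|U|+n\mathrm e^{-s^2}\big)\lesssim t+n\mathrm e^{-t^2}\le n(t\beta+\mathrm e^{-t^2}),$$
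with a constant that does not depend on $A$. For large $A$ this contradicts (2.4). ∎

## III. Bounding the False Alarms

Let $Q$ be the standard Gaussian tail function, and let $\iota_j$ be the $j$th coordinate vector. We use the following standard facts [13]. If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le L^2$, and for $a>0$,
$$\mathbb P(F\ge\operatorname{med}F+a)\le Q(a/L),\qquad \mathbb P(F\ge\mathbb EF+a)\le \mathrm e^{-a^2/(2L^2)}.$$
The map $v\mapsto z^s$ is odd and $1$-Lipschitz, and takes values in $E^\perp$. So for every fixed $u$ and $a>0$,
$$\mathbb P\big(\langle z^s,u\rangle\ge a\big)\le Q\big(a/\|Pu\|\big).\tag{3.1}$$

**Theorem 3.1.** *Property 1 holds for every subspace $E$.*

**Proof.** Consider the even convex function
$$\phi(b)=\max_{z\in sB}\Big(\langle z,b\rangle-\tfrac12\|z\|^2\Big)=\tfrac12\|b\|^2-\tfrac12\operatorname{dist}(b,sB)^2.$$
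For fixed $u$,
$$\mathbb E\,\mathrm e^{\phi(v)-\phi(v-u)}=(2\pi)^{-n/2}\int\mathrm e^{-\phi(b-u)-\operatorname{dist}(b,sB)^2/2}\,db.$$
Marginals of log-concave functions are log-concave [14]. The right side is therefore an even log-concave function of $u$, so it is at most its value $1$ at $u=0$.

Suppose $o^s_j\ge a>0$. By (2.3), $v-a\iota_j$ has the same nearest point in $sB$ as $v$, and $z^s_j=s$. Thus $\phi(v)-\phi(v-a\iota_j)=sa$. Applying Markov's inequality for both signs gives
$$\mathbb P(|o^s_j|\ge a)\le2\mathrm e^{-sa}.$$
Integration gives the first and third bounds. By (3.1), $\mathbb P(o^s_j\ne0)\le2Q(s)\le\mathrm e^{-s^2/2}$, so the second follows from the Cauchy–Schwarz inequality. The identity
$$\|Pv\|^2=\|z^s\|^2+2s\|o^s\|_1+\|Po^s\|^2$$
and $4\mathrm e^{-s^2/4}\le6/s^2$ give the fourth. The fifth holds because $\|z^s\|$ is $1$-Lipschitz. ∎

The next theorem is the source of the exponent in (1.5). Its proof uses a form of Maurey's random sparsification [15].

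**Theorem 3.2.** *Property 2 holds for every subspace $E$.*

**Proof.** Put $s'=s-1/s$. Applying (3.1) to the sign vectors on a fixed nonempty set $T$ gives
$$\mathbb P(T\subseteq S)\le2^{|T|}Q\big(s'\sqrt{|T|}\big)\le\big(6\mathrm e^{-s^2/2}\big)^{|T|}.\tag{3.2}$$
Let $\nu=A_2n\mathrm e^{-s^2}/s$, where $A_2\ge1$ is a large constant. We first show that, for large $s$, the following hold together with probability at least $1-\eta/2$.

(a) $|S|\le n/s^4$.

(b) $\sum_{i,j\in S,\,i\ne j}P_{ij}^2\le\nu$, and at most $\nu$ indices $j\in S$ have $P_{jj}<1/2$.

(c) For every integer $\ell\in[\nu,n]$ and every $\ell$-sparse $b$, at most $4\ell$ indices $j\in S$ have $|(Pb)_j|>s^{-3}\|Pb\|/\sqrt\ell$.

Claim (a) follows from (3.2) and Markov's inequality.

For (b), note that $Q(\sqrt2s')\lesssim\mathrm e^{-s^2}/s$ and $\sum_{i,j}P_{ij}^2=r\le n$. A given pair lies in $S$ with probability at most $4Q(\sqrt2s')$. If $P_{jj}=\|P\iota_j\|^2<1/2$, then (3.1) gives $\mathbb P(j\in S)\le2Q(\sqrt2s')$. Markov's inequality now gives (b).

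For (c), take for each $T$ of size $\ell$ an $(s^{-3}/2)$-net of the unit sphere of $P(\mathbb R^T)$, with at most $(5s^3)^\ell$ points. Call an entry large if its magnitude exceeds $s^{-3}/(2\sqrt\ell)$. A net point has at most $4s^6\ell$ large entries. The difference between a unit vector and its nearest net point has at most $\ell$. So if (c) fails, then $S$ contains the positions of $3\ell$ large entries of some net point. By (3.2), this has probability at most
$$\sum_{\ell\ge\nu}\Big[\frac{\mathrm en}\ell\cdot5s^3\cdot\big(24s^6\mathrm e^{-s^2/2}\big)^3\Big]^\ell.$$
Since $n/\ell\le s\mathrm e^{s^2}$, this tends to $0$ as $s\to\infty$, uniformly in $n$ and $E$.

Now assume (a)–(c). Let $u\ne0$ be as in Property 2, and put $M=\|u\|_1$. Fix an integer $\ell\ge\nu$ with $23\ell<|S|$, and put $\rho=M/\ell$.

Define a random vector $b$ with independent entries. If $|u_j|\ge\rho$, let $b_j=u_j$. Otherwise let $b_j=\rho\operatorname{sgn}u_j$ with probability $|u_j|/\rho$, and $b_j=0$ with the remaining probability. The expected size of the support of $b$ is at most $\ell$. The entries of $\zeta=b-u$ are centered and have variance at most $\min(\rho|u_j|,\rho^2)$.

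Let $P^\circ$ be $P$ with its diagonal set to zero. Then $\mathbb E\|\zeta\|^2\le\rho^2\ell$, and by (b),
$$\mathbb E\|(P^\circ\zeta)_S\|^2\le\rho^2\nu+\rho\|u_{\overline S}\|_1\le\rho^2(\nu+s^{-6}\ell).$$
By Markov's inequality, some outcome $b$ is $4\ell$-sparse and satisfies
$$\|Pb\|\le\|Pu\|+2\rho\sqrt\ell,\qquad\|(P^\circ\zeta)_S\|\le2\rho\big(\sqrt\nu+s^{-3}\sqrt\ell\big).$$
Whenever $b_j=0$, we have $\zeta_j=-u_j$, and hence
$$P_{jj}u_j=(Pu)_j+(P^\circ\zeta)_j-(Pb)_j.\tag{3.3}$$

Discard the following indices from $S$:

- the at most $4\ell$ indices in the support of $b$;
- the at most $\ell$ indices with $P_{jj}<1/2$;
- the at most $16\ell$ exceptions in (c), applied to $b$ with sparsity $4\ell$;
- the positions of the $\ell$ largest magnitudes in each of $(Pu)_S$ and $(P^\circ\zeta)_S$.

At most $23\ell$ indices are discarded. For every remaining $j\in S$, (3.3) gives
$$\ell|u_j|\le6s^{-3}M+4\sqrt\ell\,\|Pu\|+4M\sqrt{\nu/\ell}.\tag{3.4}$$
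Rank the entries of $u_S$ by decreasing magnitude. Those with ranks in $(23\ell,46\ell]$ have total magnitude at most $23$ times the right side of (3.4).

Let $\ell_0=\lceil10^8\nu\rceil$, and let $U$ consist of the indices of $S$ with rank at most $23\ell_0$. Sum the preceding bound over the values $\ell=2^i\ell_0$ with $23\ell<|S|$, of which there are at most $2s^2$. By (a) and the hypothesis on $Pu$,
$$\|u_{S\setminus U}\|_1\le23\Big(\frac{12M}s+16\sqrt{|S|}\,\|Pu\|+\frac{16M}{10^4}\Big)\le23\Big(\frac{28}s+\frac{16}{10^4}\Big)M.$$
Adding $\|u_{\overline S}\|_1\le s^{-6}M$ gives $\|u_{\overline U}\|_1\le M/8$ for large $s$. ∎

## IV. Constructing the Worst Measurement Matrices

We use the Kashin–Garnaev–Gluskin theorem in the following form [16], [17]. There are absolute constants $A_0\ge1$ and $c_0>0$ such that, for $p<q$, the kernel of a $p\times q$ standard Gaussian matrix satisfies
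$$\|\xi\|\le A_0\sqrt{\log(\mathrm eq/p)/p}\;\|\xi\|_1\quad\text{for all }\xi\text{ in the kernel}\tag{4.1}$$
with probability at least $1-2\mathrm e^{-c_0p}$. Our matrices have orthonormal columns, so $\|\hat x-x\|=\|H(\hat x-x)\|$.

In the first construction, each of many quantities is metered twice, and their total is metered as well. When two duplicate readings differ by more than twice the threshold, the estimate can slide between them at no cost. A bad reading of the total takes advantage of all these intervals at once.

**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for $k\ge1$ and $\alpha,\beta\le c$. There are an $\alpha$-almost Euclidean $n\times m$ matrix $H$ with orthonormal columns and $k$-sparse vectors $e^{(1)},e^{(2)}$, which are equal if $k\ge2$, with the following property. With probability at least $1-\eta$, for every $\lambda>0$ there is $e\in\{e^{(1)},e^{(2)}\}$ for which every minimizer of (1.3) satisfies*
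$$\|\hat x-x\|\gtrsim\sigma\sqrt n\Big(1+\frac{(1+t)^{-3}\mathrm e^{-t^2}+\min(1,t\beta)}\alpha\Big).$$

**Proof.** *The matrix.* Put
$$q=\Big\lfloor\frac{\delta n}{10}\Big\rfloor,\quad p=\Big\lceil2A_0^2\alpha^2n\log\frac1\alpha\Big\rceil,\quad k'=\max\Big(1,\Big\lfloor\frac k2\Big\rfloor\Big),\quad \mu=\frac{\sqrt{k'}}{2\alpha\sqrt n}\ge\frac\beta4.$$
For small $c$, the number $p$ is large and the ratios $p/q$ and $k'/q$ are small. For a subspace $V\subseteq\mathbb R^q$, define
$$E(V)=\Big\{\Big(\xi,\ \xi,\ \frac{\mu}{k'}\langle\mathbf 1,\xi\rangle\mathbf 1_{k'}\Big):\xi\in V\Big\}\subseteq\mathbb R^{2q+k'}.$$
We call the last $k'$ coordinates the *totals*. Their Euclidean norm is
$$|\langle\mathbf 1,\xi\rangle|/(2\alpha\sqrt n).\tag{4.2}$$
If the inequality $\alpha\sqrt n\|\cdot\|\le\|\cdot\|_1$ holds on $V$, then it holds on $E(V)$, because $\sqrt2+\frac12\le2$.

Let $\Gamma$ be a $p\times q$ standard Gaussian matrix independent of $v$, and let
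$$E=E(\ker\Gamma)\oplus E(\mathbb R\mathbf 1)\oplus E_3.$$
Here $E_3$ is a subspace on the remaining coordinates, of dimension $m-(q-p)-1$. Its codimension there is at least $\delta n/2$, so by (4.1) we can choose it with $\|\cdot\|_1\gtrsim\sqrt n\|\cdot\|$. If $\Gamma$ satisfies (4.1), then $\alpha\sqrt n\|\cdot\|\le\|\cdot\|_1$ on each block, and hence on $E$.

If $k=1$, let $e^{(i)}$ equal $9n$ on the total of block $i$. If $k\ge2$, let both vectors equal $9n$ on the totals of blocks 1 and 2. All other entries are zero.

*The good event.* Let $g_i$ be the mean, and $h_i$ half the absolute difference, of the two noise values on the $i$th duplicate pair of block 1. Thus $g_i\sim N(0,\frac12)$ and $\mathbb P(h_i\ge a)=2Q(\sqrt2a)$. Write $T_*=\{i:|g_i|\ge1\}$ and $T_a=\{i:h_i\ge a\}$. For a large constant $A$, with probability at least $1-\eta$ over $\Gamma$ and $v$, inequality (4.1) and the following statements hold.

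(i) $\|v\|\le2\sqrt n$, $\|Pv\|\le\sqrt r+A$, and $|T_*|,|T_1|\ge q/10$.

(ii) $|T_a|\ge qQ(\sqrt2a)/2$ whenever $qQ(\sqrt2a)\ge p$.

(iii) For all $\psi=b_0\mathbf 1+\Gamma^Tb$, with $R=(b_0^2+\|b\|^2)^{1/2}$,
$$\|\psi\|\le4R\sqrt q,\qquad|\langle\psi,g\rangle|\le AR\sqrt{pq},\qquad\|\psi_T\|_1\ge R|T|/4.$$
Here $T$ is any of the sets $T_*,T_a$ that has at least $10^3p$ elements.

(iv) $\sup_{a\ge0}\big|\sum_j[v_j]_a\big|\le A\sqrt q$. The sum runs over the $2q$ duplicate coordinates of block 2, and $[\cdot]_a$ denotes truncation to $[-a,a]$.

Statement (i) is standard. For (ii), apply Chernoff's bound at the levels where $\mathbb E|T_a|=2^ip$, and use monotonicity between them. The first two parts of (iii) follow from $\|\Gamma\|\le3\sqrt q$ and $\mathbb E(\langle\mathbf 1,g\rangle^2+\|\Gamma g\|^2)=(p+1)q/2$.

For the last part of (iii), condition on $v$ and let $R=1$. Then $\mathbb E|\psi_i|\ge1/2$. Symmetrization and contraction [13] give
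$$\mathbb E\sup_{R=1}\big(\mathbb E\|\psi_T\|_1-\|\psi_T\|_1\big)\le2\sqrt{|T|(p+1)}\le|T|/8.$$
This supremum is $\sqrt{|T|}$-Lipschitz in $\Gamma$, so the claim fails for $T$ with probability at most $\mathrm e^{-|T|/128}$. The sets $T_a$ are nested, so these probabilities have a small sum.

For (iv), the supremum is at most $\int_0^\infty\big|\sum_j\operatorname{sgn}(v_j)1_{|v_j|>a}\big|\,da$. Its mean is at most $\int_0^\infty\sqrt{4qQ(a)}\,da\lesssim\sqrt q$.

By Fubini's theorem, we can fix $\Gamma$ satisfying (4.1) so that (i)–(iv) hold with probability at least $1-\eta$ over $v$. We work on this event.

*The first block.* Choose a constant $c_1>0$ so that $t\beta\le c_1$ implies $\theta\le1/2$. Suppose that $t\beta\le c_1$ and $e=e^{(1)}$. Lemma 2.1 gives $\|d\|_1\le8n$, so $\hat e_j>0$ and $f_j=1$ on the corrupted totals.

Let $\xi\in\ker\Gamma$ describe $w$ on block 1, and let $-\psi_i$ be the sum of the two entries of $f$ on pair $i$. Since $f\perp E$, we have $\psi=\mu\mathbf 1+\Gamma^Tb$ for some $b$. In particular, $R\ge\mu>0$.

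The entries of $y-H\hat x$ on pair $i$ are $\pm h_i-(\xi_i-g_i)$. By (2.2), the corresponding entries of $f$ are these numbers divided by $\tau$ and truncated to $[-1,1]$. When $\tau=0$, they are subgradients of $|\cdot|$ at these numbers. In either case $\psi_i(\xi_i-g_i)\ge0$, and $\psi_i=0$ if $|\xi_i-g_i|<h_i-\tau$. Therefore
$$\langle\psi,\xi-g\rangle=\sum_i|\psi_i||\xi_i-g_i|\ge\sum_i|\psi_i|(h_i-\tau)_+.\tag{4.3}$$
The equality in (4.3), with (i) and (iii), gives
$$\frac{Rq}{40}\le\sum_i|\psi_i||g_i|\le8R\sqrt q\,\|\xi\|+AR\sqrt{pq}.$$
Since $p/q$ is small, we conclude that
$$\|w\|\gtrsim\sqrt n\qquad\text{if }t\beta\le c_1.\tag{4.4}$$

Next put $\kappa=(1+t)^{-3}\mathrm e^{-t^2}$. Suppose $\kappa\ge D\max(\alpha,t\beta)$, where $D\ge1/c_1$ is a large constant. Lemma 2.1 and (i) give $\tau-t\lesssim(1+t)t\beta$, and hence $\tau\le t+1/(1+t)$.

Take $a=t+2/(1+t)$, so that $qQ(\sqrt2a)\gtrsim n(1+t)^2\kappa$. Since $\alpha\le\kappa/D$,
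$$p\le\sqrt{pq}\lesssim n\alpha\sqrt{\log(1/\alpha)}\lesssim\frac{\sqrt{\log D}}D\,n(1+t)\kappa.$$
For large $D$, both (ii) and (iii) therefore apply to $T_a$. Then (4.3) gives
$$\mu\langle\mathbf 1,\xi\rangle=\langle\psi,\xi\rangle\ge R\Big(\frac{|T_a|}{4(1+t)}-A\sqrt{pq}\Big)\gtrsim\mu n\kappa.$$
By (4.2),
$$\|w\|\gtrsim\kappa\sqrt n/\alpha\qquad\text{if }\kappa\ge D\max(\alpha,t\beta).\tag{4.5}$$

*The second block.* Now let $e=e^{(2)}$ and $t\ge t_1$, where $t_1\ge1$ is a constant with $t_1^2>10r/q$. Here $t\beta$ is unrestricted. Each pair in $T_1$ has a residual of magnitude at least $1$, so
$$r/t^2=\lambda^2\ge\|f\|^2\ge(q/10)\min(1,\tau^{-2}).$$
This forces $\tau\gtrsim t$.

We may assume $\|w\|\le3n$, since otherwise $\|w\|\ge\sqrt n/\alpha$. The residuals on the corrupted totals are then at least $3n$, so $\hat z_j\ge\min(\tau,3n)$ there. Let $\xi=\zeta\mathbf 1$ describe $w$ on block 2. Since $\hat z$ is orthogonal to this block, (iv) gives
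$$\mu q\min(\tau,3n)\le\Big|\sum_j[v_j-\zeta]_\tau\Big|\le2q|\zeta|+A\sqrt q.$$
The left side is $\gtrsim n\min(1,t\beta)\ge\sqrt n/\alpha$, so for small $\alpha$ it exceeds $2A\sqrt q$. By (4.2),
$$\|w\|\gtrsim\min(1,t\beta)\sqrt n/\alpha\qquad\text{if }t\ge t_1.\tag{4.6}$$

*Combining the bounds.* If $\kappa\ge D\max(\alpha,t\beta)$, the theorem follows from (4.5). If this fails and $t\beta\le\alpha$, it follows from (4.4). In the remaining case, $\alpha<t\beta$ and $\kappa<Dt\beta$. The second inequality forces $t\ge t_1$ when $c$ is small, and the theorem follows from (4.6). ∎

A simpler example settles the constrained program.

**Theorem 4.2.** *Let $3/\sqrt n\le\alpha\le c$ for a small constant $c$. Suppose that either (a) $C=2$ and $k=1$, or (b) $1<C\le2$ and $k=\lceil2\alpha^2n\rceil$. There is an $\alpha$-almost Euclidean, $(C,k)$-balanced $n\times m$ matrix with orthonormal columns and the following property. With probability at least $1-\eta$, for every $\epsilon\ge\|v\|$ there is a $k$-sparse $e$ for which every minimizer of (1.2) satisfies*
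$$\|\hat x-x\|\gtrsim\frac{\epsilon}{\alpha(C-1)}.$$

**Proof.** Put $\gamma=C-1$ and $q=\lfloor\delta n/10\rfloor$. Let $G=2\alpha\sqrt n$ in case (a), and $G=2\gamma k$ in case (b). Define
$$b=\big(\mathbf 1_k,\ (1-\gamma)\mathbf 1_k,\ (G/q)\mathbf 1_q\big).$$
In both cases $\alpha\sqrt n\|b\|\le k+G\le\|b\|_1$. The $k$ largest entries of $b$ sum to $k$, and the others sum to $(1-\gamma)k+G\ge Ck$.

Let $E=\mathbb Rb\oplus E'$, where $E'$ lies on the remaining coordinates, has dimension $m-1$, and satisfies $\|\cdot\|_1\gtrsim\sqrt n\|\cdot\|$ by (4.1). For small $c$, both required inequalities hold on each block, and hence on $E$.

With probability at least $1-\eta$, we have $\|Pv\|\le(1-\delta/4)\|v\|$. Put $L=(\epsilon-\|Pv\|)\sqrt q/G$, and let $e$ equal $L$ on the first $k$ coordinates and zero elsewhere. The choice
$$H(x'-x)=(I-P)v+Lb,\qquad z=Pv-L\big(0,0,(G/q)\mathbf 1_q\big)$$
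is feasible and has objective value $(1-\gamma)kL$.

Suppose a minimizer has error $\zeta b$ on the first block. Since $\|v-\hat z\|\le2\epsilon$, the first $2k$ coordinates alone contribute at least $kL-\gamma k|\zeta|-3\sqrt k\,\epsilon$ to its objective value. Hence
$$\|\hat x-x\|\ge\sqrt k\,|\zeta|\ge\sqrt k\,L-3\epsilon/\gamma.$$
In both cases $\sqrt k\,L\gtrsim\epsilon/(\alpha\gamma)$, which proves the claim for small $c$. ∎

## V. Evaluating the Best Weight

Fix $n,m,\alpha$ and $k$. Let $\varpi(\lambda)$ be the infimum of the numbers $\varpi$ with the following property. For every $\alpha$-almost Euclidean $H$, with probability at least $1-\eta$, all $k$-sparse $e$ and all minimizers of (1.3) satisfy $\|H(\hat x-x)\|\le\varpi\sigma\sqrt n$.

**Corollary 5.1.** *Let $k\ge1$, and let $\alpha$ and $\beta=\sqrt k/(\alpha\sqrt n)$ be at most a small constant.*

*(a) For plain $\ell_1$ minimization, that is for $\lambda>\sqrt n$, we have $\varpi(\lambda)\asymp1/\alpha$.*

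*(b) The best weight gives*
$$\inf_{\lambda>0}\varpi(\lambda)\asymp1+\frac\beta\alpha\sqrt{\log\frac1\beta},$$
*and $\lambda^2=(n-m)/\log(1/\beta)$ achieves this order. For $k\ge2$, the lower bound holds even if $\lambda$ is chosen with knowledge of $x$, $e$ and $v$.*

*(c) Let $\alpha\to0$ with $1\le k\le\alpha^4n/\log(1/\alpha)$. Let $\lambda^2=(n-m)/(a\log(1/\alpha))$ for a fixed $a>0$. Then $\varpi(\lambda)$ stays bounded if $a\ge1$, and $\varpi(\lambda)=\alpha^{-(1-a)+o(1)}$ if $a<1$.*

**Proof.** Since $\eta<1/2$, Theorem 4.1 bounds $\varpi(\lambda)$ from below. Theorem 2.2 bounds it from above. Part (a) is the case $t<1$.

For the upper bound in (b), take $t^2=\log(1/\beta)$. For the lower bound, if $t^2\ge\frac12\log(1/\beta)$, then $\min(1,t\beta)\gtrsim\beta\sqrt{\log(1/\beta)}$. Otherwise
$$(1+t)^{-3}\mathrm e^{-t^2}\gtrsim\mathrm e^{-3t^2/2}\ge\beta^{3/4}\gtrsim\beta\sqrt{\log(1/\beta)}.$$
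For $k\ge2$, Theorem 4.1 uses one matrix, one bad data vector and one event for all $\lambda$.

In (c), we have $\mathrm e^{-t^2}=\alpha^a$, $t\beta\le\sqrt a\,\alpha$ and $(1+t)^3=\alpha^{-o(1)}$. ∎

For example, take one bad datum and $\alpha=n^{-1/5}$. The constrained program and plain $\ell_1$ minimization can both have error of order $\sigma n^{7/10}$. The weighted program with $\lambda^2=5(n-m)/\log n$ has error $O(\sigma\sqrt n)$ for every such matrix. This guarantee fails if $\lambda$ is multiplied by any fixed number larger than $1$. The experiments in [1] select $\lambda$ by comparison with the true state, and for $k\ge2$ part (b) also limits that rule.

## VI. Conclusion

For linear measurements with Gaussian noise, proportional dimensions and small $\alpha$, the bound (1.4) of [1] is optimal up to a constant for the constrained program. For $1\le k\le c\alpha^2n$, tuning the weighted program reduces its factor $1/\alpha$ to the order in Corollary 5.1(b), and no further. The cost of too large a weight is governed by pairs of false alarms. For a given weight, our upper and lower bounds on this cost differ by a factor $(1+t)^3$, which we have not removed. We have not treated numerical constants or nonlinear measurements.
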